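\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}

\title{Noise-robust recovery for the regularised $k$-means SDP:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a regularised semidefinite relaxation of $k$-means recovers $k$
separated unit balls from noisy data. The main theorem of Kushagra, Yu and
Ben-David \cite{KYB} states sufficient conditions for this. That theorem is
false as stated, so it cannot be proved at full strength. We give three
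counterexamples, each aimed at a different hypothesis.

We then prove a corrected theorem, both without distributional assumptions and
in the stochastic ball model. The proof sums one entrywise inequality for the
distance matrix. It takes about a page, treats clean and noisy data together,
and shows that the optimum is unique. For large clusters of equal size in the
noiseless stochastic ball model in $\mb R^d$, it gives recovery at separation
$\delta>2+k/d+k^2/(2d^2)$.
\end{abstract}

\section{Introduction}
Data to be clustered often contain points that belong to no group. The
$k$-means objective must place every point somewhere, so a few stray points
can change its optimum. One remedy is to let the algorithm discard any point
at a fixed price $\lambda$. Kushagra, Yu and Ben-David \cite{KYB} add this
option to the semidefinite program (SDP) of Peng and Wei \cite{PW}.

Their input consists of $k$ unit balls with centres more than $\delta$ apart,
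a set $\mc N_1$ of near noise and a set $\mc N_2$ of far noise. Their main
result \cite[Thm.~8]{KYB} asserts that, under explicit conditions, the SDP
keeps the balls intact and discards exactly $\mc N_2$.

These conditions are insufficient in three ways. The spread of the data is
measured after pooling the balls, which can understate it by a factor $k$. A
near point may be cheaper to discard than to keep. Finally, the allowance for
far noise is too generous when the spread is large.

Thm.~\ref{thm:main} corrects these three points. When the near noise is absent
or lies inside the balls, it retains the original formula for $\delta$, with
the corrected spread, and the whole original range of $\lambda$. If the spread
is also small, it retains the original allowance for far noise, up to a strict
inequality and a sampling error (Cor.~\ref{cor:compare}).

The proof rests on one observation. After each cluster is centred, the squared
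distance between points $u,u'$ of the same cluster is
$\|u\|^2+\|u'\|^2-2u^Tu'$. Between different clusters it is at least
$\|u\|^2+\|u'\|^2-2u^TTu'+w$, where $T$ has small norm and $w>0$. Summing
against any feasible matrix and applying Cauchy--Schwarz finishes the argument.

\subsection{Related Work}
For the noiseless stochastic ball model with large equal clusters, Awasthi et
al.\ \cite{ABC} proved recovery for $\delta>2\sqrt2(1+1/\sqrt d)$, and Iguchi
et al.\ \cite{IMPV} for $\delta>2+k^2/d$. The closest work is that of Li, Li,
Ling, Strohmer and Wei \cite{LLLSW}. They give a deterministic proximity
condition, which yields $\delta>2+\sqrt{2k/d}$, and our measure of spread is
theirs. Rujeerapaiboon et al.\ \cite{RSKW} treat outliers with a different
relaxation, in which the cluster sizes are prescribed.

The proofs in \cite{ABC,IMPV,LLLSW,KYB} form the dual program, solve the
complementary slackness equations, and then analyse the resulting block
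matrix. Our argument is also weak duality in substance, and it borrows from
all four. The weights $f_i$ below are, up to scaling, the multipliers of
\cite{ABC}, and the treatment of far noise follows \cite{KYB}. Our first
choice of $T$, a reflection, and the Cauchy--Schwarz step correspond to the
certificate of \cite{LLLSW}. Our second choice is a variant of the rank-one
certificate of \cite{IMPV}.

The simplification is that both certificates come from factoring one scalar
expression, so that the dual and its block calculations never have to be
written down. The same lines reprove the proximity theorem of \cite{LLLSW} in
full (\S\ref{a:remarks}). Estimating the second certificate in the same way as
the first gives the threshold $2+O(k/d)$.

\section{Preliminaries and definitions}
Matrix norms are operator norms unless marked otherwise,
$\langle A,B\rangle=\tr(A^TB)$, and $k\ge2$. We identify a point $x_i$ with
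its index $i$.

\subsection{The regularised SDP}
For a finite set $\mc X\subset\mb R^d$, let $D_{ij}=\|x_i-x_j\|^2$. The
\emph{regularised SDP} is the following program over symmetric matrices $Z$
and vectors $y$:
\begin{equation}\label{eq:sdp}
\min\ F(Z,y):=\langle D,Z\rangle+\lambda\sum_i y_i
\quad\text{s.t.}\quad
\tr Z=k,\quad Z\mb1+y=\mb1,\quad Z\ge0,\quad y\ge0,\quad Z\succeq0 .
\end{equation}
Imposing $y=0$ gives the \emph{$k$-means SDP}. A partition
$\{C_1,\dots,C_k,O\}$ with discarded set $O$ gives the feasible pair
\[
P=\sum_{a=1}^k\frac{\mb1_{C_a}\mb1_{C_a}^T}{|C_a|},\qquad y^*=\mb1_O .
\]
Here $P$ is an orthogonal projection of rank $k$. If $c_a$ is the centroid of
$C_a$, then
\begin{equation}\label{eq:cost}
F(P,y^*)=2\sum_a\sum_{x\in C_a}\|x-c_a\|^2+\lambda|O| .
\end{equation}

\begin{definition}[Recovery]
The SDP \emph{recovers} the partition if $(P,y^*)$ is its unique optimum.
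\end{definition}

\subsection{The data model}
Let $\mc X=\mc I\sqcup\mc N_1\sqcup\mc N_2$ and
$\mc I=B_1\sqcup\dots\sqcup B_k$. The set $B_a$ lies in the unit ball about
$\mu_a$, and $\|\mu_a-\mu_b\|>\delta$ for $a\ne b$. Every point of $\mc N_1$
is closer to one centre than to each of the others by a \emph{margin} of at
least $\alpha$. We take $\alpha=\infty$ if $\mc N_1$ is empty. Put
$n=\min_a|B_a|$, $\epsilon=|\mc N_1|/n$, $\rho=|\mc I|/(nk)$ and
\[
A_a=\sum_{x\in B_a}(x-\mu_a)(x-\mu_a)^T,\qquad
\sigma^2=\Big\|\sum_aA_a\Big\|,\qquad S=\sum_a\|A_a\| .
\]
Thus $\sigma^2\le S\le\min\{k\sigma^2,|\mc I|\}$. There are two settings.
\begin{enumerate}
\item \textbf{Distribution-free.} Each $\mu_a$ is the centroid of $B_a$, as in
the appendix of \cite{KYB}.
\item \textbf{Stochastic ball.} The vectors $x-\mu_a$, for $x\in B_a$, are
independent samples from a distribution on the unit ball with mean zero and
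covariance $(\theta/d)I$, where $0<\theta\le1$. The noise may depend on the
sample.
\end{enumerate}

\subsection{The original statement}
\begin{claim}[{\cite[Thm.~8]{KYB}}]
Let $\tau=\sigma^2/n$ in the distribution-free setting and
$\tau=\frac{\rho k\theta}{d}(1+1/\log|\mc I|)^2$ in the stochastic one, where
$\theta<1$. Suppose that $\epsilon<1/2$, that the distances from a point of
$\mc N_1$ to any two centres differ by at least $\alpha$, and that
\begin{gather}
\delta>2+\frac{9\epsilon}{1-4\epsilon^2}+\sqrt{\frac{2\tau}{1-4\epsilon^2}},
\qquad
\alpha^2\ge10\delta\epsilon+4\delta^2\epsilon^2+\frac{2\tau}{1-4\epsilon^2},
\tag{K1}\label{K1}\\
(\delta-1)^2+1\le\lambda\le\delta^2+2\delta,\qquad
\dist(\mc N_2,\mc I)\ge2\delta,\tag{K2}\label{K2}\\
\lambda|\mc N_2|/n\le\delta^2(1-4\epsilon^2)-2\delta(1+4\epsilon).
\tag{K3}\label{K3}
\end{gather}
Then a partition $\{C_1,\dots,C_k,\mc N_2\}$ with $B_a\subseteq C_a$ is optimal
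for \eqref{eq:sdp}. In the stochastic setting this holds with probability at
least $1-2d\exp\big(-c|\mc I|\theta/(d\log^2|\mc I|)\big)$ for a constant $c>0$.
\end{claim}

\section{Failure of the original statement}
\begin{theorem}\label{thm:false}
The Claim fails in each of the following situations.
\begin{enumerate}
\item In the distribution-free setting, with no noise at all.
\item In both settings, with $k=2$, $|\mc N_1|=1$ and $\mc N_2=\emptyset$. In
the stochastic setting it fails with probability one for every $n\ge100$.
\item In the distribution-free setting, with $\mc N_1=\emptyset$ and
$|\mc N_2|=1$, even after $\sigma^2$ is replaced by $S$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For part 1, place many balls at the vertices of a simplex. Their innermost
points form a cheap new cluster. For part 2, take a near point that costs more
than $\lambda$ to keep. For part 3, mix the inner points of a simplex slightly,
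and spend the trace so released on the far point. The instances are checked in
\S\ref{a:false}.
\end{proof}

One gap in the original proof is that its dual matrix $Q$ is not symmetric. It
is shown that $Q$ annihilates the cluster indicators and that $v^TQv\ge0$ on
their orthogonal complement. Without symmetry this leaves the cross terms
uncontrolled.

\section{Corrected robustness guarantees}
The two settings enter only through two numbers, $s_0$ and $\xi$.
\begin{enumerate}
\item \textbf{Distribution-free.} Put $s_0=S/n$ and $\xi=0$. The results of
this section hold deterministically.
\item \textbf{Stochastic ball.} Fix $t\in(0,1]$ and put
$s_0=(1+t)\rho k\theta/d$ and $\xi=t\sqrt{\theta/d}$. The results of this
section hold, for all admissible noise at once, with probability at least
\begin{equation}\label{eq:prob}
1-k(d+2)\exp\big(-t^2n\theta/(3d)\big).
\end{equation}
\end{enumerate}

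\subsection{Recovery without noise}
\begin{theorem}\label{thm:clean}
In either setting, the $k$-means SDP on $\mc I$ recovers $\{B_1,\dots,B_k\}$ if
\[
\delta>2+2\xi+\min\Big\{\sqrt{2s_0},\ s_0-1+\sqrt{1+s_0^2}\Big\}.
\]
\end{theorem}

The first term of the minimum is the bound of \cite{LLLSW}. The second is
smaller for $0<s_0<1$ and is at most $s_0+s_0^2/2$. Taking $t$ small gives the
threshold in the abstract.

The noiseless theorem \cite[Thm.~7]{KYB} states the threshold
$1+\sqrt{1+2\tau}$. As a function of the spread, ours agrees with it to first
order. That formula cannot be kept even when $\sigma^2=S$: at $s_0=2$ it gives
$1+\sqrt5$, whereas our value $4$ is sharp (\S\ref{a:false}).

\subsection{Recovery with noise}
Let $C_a$ consist of $B_a$ and the points of $\mc N_1$ whose nearest centre is
$\mu_a$.

\begin{theorem}\label{thm:main}
In either setting, let every point of $\mc N_1$ be within $R\ge1$ of its
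nearest centre. Put $\eta=\xi+\epsilon R$ and $s=s_0+\epsilon R^2$. Choose
$0<h\le\min\{\delta-2,\alpha\}-2\eta$, and let $(w,L)$ be either $(h^2,1)$ or
$(h^2+2h,\,h+1)$. If
\begin{equation}\label{eq:hyp}
w>2Ls,\qquad \lambda|\mc N_2|<nw,\qquad
2(R+\eta)^2+w\le\lambda\le\dist(\mc N_2,\mc I\cup\mc N_1)^2,
\end{equation}
then the regularised SDP recovers $\{C_1,\dots,C_k,\mc N_2\}$.
\end{theorem}

The distance from an empty set is infinite. For the two choices of $(w,L)$,
the condition $w>2Ls$ reads $h>\sqrt{2s}$ and $h>s-1+\sqrt{1+s^2}$
respectively. Hence Thm.~\ref{thm:clean} is the case of no noise, with $R=1$,
$h=\delta-2-2\xi$ and $\lambda$ large. Moreover, the hypotheses of
Thm.~\ref{thm:main} imply that of Thm.~\ref{thm:clean}. So the noise does not
change the clustering of $\mc I$, which is $0$-robustness in the sense of
\cite{KYB}.

The next statement uses the original constants.

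\begin{corollary}\label{cor:compare}
Assume $\epsilon<1/2$, \eqref{K1} and \eqref{K2}, with $S$ in place of
$\sigma^2$. Suppose that $\mc N_1$ lies in the union of the unit balls about
the centres. Take $t=1/(2\log|\mc I|)$ and $h=\delta-2-2\epsilon-2\xi$. Then
the regularised SDP recovers $\{C_1,\dots,C_k,\mc N_2\}$ provided that
\[
\frac{\lambda|\mc N_2|}{n}<
\begin{cases}h^2+2h&\text{if }s_0+\epsilon\le1,\\
h^2&\text{otherwise.}\end{cases}
\]
The first bound is at least the right side of \eqref{K3} minus $4\delta\xi$.
In the stochastic setting the probability is at least that of the Claim with
$c=1/(12\rho k\log_2(3k))$.
\end{corollary}

The proof of Thm.~\ref{thm:main} is in \S\ref{a:main}, and the arithmetic for
the corollary is in \S\ref{a:cor}.

\section{Conclusion}
The regularised SDP is robust to noise at separations close to $2$, as
\cite{KYB} proposed, but not under the hypotheses given there.
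Thm.~\ref{thm:false} shows that the spread, the near noise and the allowance
for far noise each need a correction. We have not shown that our corrections
are the weakest possible. In particular, our constant $c$ depends on $\rho$
and $k$, and we have not determined whether an absolute constant would do. For
near noise in arbitrary positions we prove only approximate recovery
(\S\ref{a:remarks}).

\appendix
\section{Proofs of the theorems}

\subsection{The counterexamples}\label{a:false}
\begin{proof}[Proof of Thm.~\ref{thm:false}]
Write $e_1,\dots,e_d$ for the standard basis.

\emph{Part 1.} Let $k=d=800$, $\mu_a=\frac74e_a$ and $\delta=2.4$. Let $B_a$
consist of $\frac34e_a$, $\frac{11}4e_a$ and $98$ copies of $\mu_a$. Then
$n=100$ and $\sigma^2=2$, so \eqref{K1} asks only for $\delta>2.2$. Take any
$\lambda$ allowed by \eqref{K2}.

The intended partition has $k$-means cost $2k=1600$. Now use the centres
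$0,\mu_2,\dots,\mu_k$. Assign to $0$ all the points $\frac34e_a$ and the rest
of $B_1$, and leave the other points with their own centres. The cost is at
most
\[
\tfrac9{16}\cdot800+\big(98\cdot\tfrac{49}{16}+\tfrac{121}{16}\big)+799<1557 .
\]
By \eqref{eq:cost}, the intended partition is not optimal even among
partitions. The inequalities are strict, so the repeated points can be made
distinct by a small perturbation that preserves the centroids.

\emph{Part 2.} Let $d=1$, $\mu_1=0$, $\mu_2=11$ and $\delta=10$. Take any
admissible $B_1,B_2$ of equal size $n\ge100$, and let $\mc N_1=\{-15\}$. This
point is within $2\delta$ of $\mc I$ and has margin $\alpha=11$. In both
settings $\tau\le3$ and $\epsilon\le0.01$, so \eqref{K1} and \eqref{K3} hold.
The point is at distance at least $14$ from the centroid of either ball.
Adding it to a ball therefore raises \eqref{eq:cost} by at least
$\frac{2n}{n+1}14^2>196$. Discarding it costs only $\lambda\le120$.

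\emph{Part 3.} Let $k=d=7$, $\mu_a=\frac{17}4e_a$,
$B_a=\{\frac{13}4e_a,\frac{21}4e_a\}$, $\delta=6$ and $\lambda=47.9$. Let
$\mc N_2$ be one distant point. Then $n=2$ and $S/n=7$. The three conditions
hold because $6>2+\sqrt{14}$, $26\le\lambda\le48$ and $\lambda/2<24$. The
intended partition has value $28+\lambda=75.9$.

List the inner points, then the outer points, then the far point. With $J$ the
$7\times7$ all-ones matrix, put
\[
Z=\begin{pmatrix}0.463\,I+J/140&0.487\,I&0\\0.487\,I&0.513\,I&0\\0&0&0.118
\end{pmatrix},\qquad y=\begin{pmatrix}0\\0\\0.882\end{pmatrix}.
\]
Then $\tr Z=7$ and $Z\mb1+y=\mb1$. Also $Z\succeq0$, since
$0.463\cdot0.513>0.487^2$. This feasible pair has value
\[
14\cdot0.487\cdot4+\tfrac{42}{140}\cdot\tfrac{169}{8}+0.882\cdot47.9
=75.8573<75.9 .\qedhere
\]
\end{proof}

\subsubsection*{Sharpness of Thm.~\ref{thm:clean} at $s_0=2$}
Take $B_1=\{-1,1\}$ and $B_2=\{\Delta-1,\Delta+1\}$ with $2<\Delta<4$, so that
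$\sigma^2/n=S/n=2$. A transition at $\Delta=4$ for samples from these four
points was observed numerically in \cite{IMPV}. For small $\beta>0$ define a
symmetric $Z$ by
\[
Z_{11}=Z_{44}=\tfrac{1+\beta}2,\quad Z_{22}=Z_{33}=\tfrac{1-\beta}2,\quad
Z_{12}=Z_{34}=\tfrac{1-\beta}2-\beta^2,\quad Z_{13}=Z_{24}=\beta^2,\quad
Z_{23}=\beta,\quad Z_{14}=0 .
\]
Its trace is $2$ and its row sums are $1$. On the vectors that are even and
odd under reversal of the coordinates, it acts by $2\times2$ blocks with
positive diagonals and determinants $\beta$ and $\beta^2(1-2\beta-4\beta^2)$.
So $Z$ is feasible. Its value $8-2\beta(4-(\Delta-2)^2)+O(\beta^2)$ is less
than the intended value $8$.

\subsection{Tightness of the regularised SDP}\label{a:main}
We prove Thm.~\ref{thm:main}.

\subsubsection*{Centring the clusters}
We use only two facts about the balls: $S\le ns_0$, and the centroid of each
$B_a$ is within $\xi$ of $\mu_a$. In the distribution-free setting these hold
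by definition. In the stochastic setting, apply Lemma~\ref{lem:conc} to each
ball. A union bound gives both facts with probability at least
\eqref{eq:prob}.

Let $c_a$ be the centroid of $C_a$, and put $u_i=x_i-c_a$ for $i\in C_a$. Since
$\|c_a-\mu_a\|\le\xi+\epsilon R=\eta$, the triangle inequality gives, for
$i\in C_a$ and $b\ne a$,
\begin{equation}\label{eq:geom}
\|u_i\|\le R+\eta,\qquad \|c_a-c_b\|\ge h+2,\qquad
\|x_i-c_b\|-\|x_i-c_a\|\ge h .
\end{equation}
Let $U_a$ have rows $u_i^T$ for $i\in C_a$. Then
$U_a^TU_a\preceq\sum_{x\in C_a}(x-\mu_a)(x-\mu_a)^T$, and so
\begin{equation}\label{eq:spread}
\sum_a\|U_a\|^2\le S+|\mc N_1|R^2\le ns .
\end{equation}

\subsubsection*{Distances between two clusters}
\begin{lemma}\label{lem:pair}
For $a\ne b$ there is a symmetric matrix $T_{ab}=T_{ba}$ of norm at most $L$
such that
\[
D_{ij}+2u_i^TT_{ab}u_j\ge\|u_i\|^2+\|u_j\|^2+w
\qquad\text{for all }i\in C_a,\ j\in C_b .
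\]
\end{lemma}
\begin{proof}
Write $c_b-c_a=\Delta e$ with $\Delta>0$ and $\|e\|=1$. Put $p=e^Tu_i$,
$q=-e^Tu_j$ and $r=(\Delta-h)/2\ge1$. Multiplying the last inequality of
\eqref{eq:geom} by $\|x_i-c_b\|+\|x_i-c_a\|\ge\Delta$ gives
$\Delta^2-2\Delta p\ge\Delta h$, that is, $p\le r$. Likewise $q\le r$.

Let $T_{ab}=I-\gamma ee^T$, which has norm $\gamma-1$ for $\gamma\ge2$. Since
$x_i-x_j=u_i-u_j-\Delta e$,
\begin{equation}\label{eq:identity}
D_{ij}+2u_i^TT_{ab}u_j-\|u_i\|^2-\|u_j\|^2=\Delta^2-2\Delta(p+q)+2\gamma pq .
\end{equation}
For $(w,L)=(h^2,1)$ take $\gamma=2$. The right side is then
$(\Delta-2p)(\Delta-2q)\ge h^2$. For $(w,L)=(h^2+2h,h+1)$ take
$\gamma=\Delta/r=2+h/r\le h+2$. The right side is then
$\Delta h+2\gamma(r-p)(r-q)\ge(h+2)h$.
\end{proof}

\subsubsection*{Putting it together}
Let $(P,y^*)$ be the pair of the partition $\{C_1,\dots,C_k,\mc N_2\}$. Put
$z=nw$ and $T_{aa}=I$, and define
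\[
f_i=\begin{cases}\|u_i\|^2+\dfrac{z}{2|C_a|}&i\in C_a,\\[2mm]
\lambda/2&i\in\mc N_2,\end{cases}
\qquad
M_{ij}=\begin{cases}2u_i^TT_{ab}u_j&i\in C_a,\ j\in C_b,\\
\lambda&i,j\in\mc N_2,\\0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:hyp} and \eqref{eq:geom}, every $f_i$ is at most $\lambda/2$. For
all $i,j$ we have
\begin{equation}\label{eq:entry}
D_{ij}+M_{ij}+zP_{ij}\ \ge\ f_i+f_j .
\end{equation}
Within one cluster this is an equality. Between two clusters it follows from
Lemma~\ref{lem:pair} and $|C_a|,|C_b|\ge n$. Between a cluster and $\mc N_2$
it follows from $D_{ij}\ge\lambda$. Within $\mc N_2$ it says $D_{ij}\ge0$.

Next we bound $M$. Split a vector $v$ into its parts $v_a$ on $C_a$ and $v_0$
on $\mc N_2$. By Cauchy--Schwarz and \eqref{eq:spread},
\[
v^TMv\le2L\Big(\sum_{a=1}^k\|U_a\|\,\|v_a\|\Big)^2+\lambda(\mb1^Tv_0)^2
\le g\|v\|^2,\qquad g:=\max\{2Lns,\ \lambda|\mc N_2|\}<z .
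\]
The $u_i$ sum to zero on each cluster, so $MP=0$. As $M$ is symmetric, it
follows that $M\preceq g(I-P)$.

Let $(Z,y)$ be feasible. Multiply \eqref{eq:entry} by $Z_{ij}\ge0$ and sum.
Row $i$ of $Z$ sums to $1-y_i$, so
\begin{align*}
F(Z,y)&\ge2\sum_if_i+\sum_i(\lambda-2f_i)y_i-\langle M+zP,Z\rangle\\
&\ge\Big(2\sum_if_i-zk\Big)+(z-g)\big(k-\langle P,Z\rangle\big).
\end{align*}
The first bracket equals $F(P,y^*)$ by \eqref{eq:cost}. The eigenvalues of $Z$
lie in $[0,1]$, because $Z$ is positive semidefinite and nonnegative with row
sums at most $1$. Hence $\tr Z^2\le k$, which gives
$\|Z-P\|_F^2\le2(k-\langle P,Z\rangle)$. Therefore
\begin{equation}\label{eq:growth}
F(Z,y)\ \ge\ F(P,y^*)+\frac{z-g}{2}\,\|Z-P\|_F^2 .
\end{equation}
Since $z>g$ and $Z$ determines $y$, the pair $(P,y^*)$ is the unique optimum.
\qed

\subsection{Comparison with the original constants}\label{a:cor}
\begin{proof}[Proof of Cor.~\ref{cor:compare}]
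Points inside the balls have margin at least $\delta-2$. We may therefore use
Thm.~\ref{thm:main} with $R=1$, $\eta=\xi+\epsilon$, $s=s_0+\epsilon$ and the
given $h$. Take $w=h^2+2h$ if $s\le1$, and $w=h^2$ otherwise. The middle
condition of \eqref{eq:hyp} is assumed, and we check the others.

\emph{Separation.} We have $\sqrt{2\tau}\ge\sqrt{2s_0}+2\xi$. This is an
equality in the distribution-free setting. In the stochastic setting, put
$\kappa=\sqrt{2\rho k\theta/d}$. Then $\sqrt{2\tau}=\kappa(1+2t)$,
$\sqrt{2s_0}\le\kappa(1+t)$ and $2\xi\le\kappa t$. So \eqref{K1} gives
$h>\sqrt{2s_0}+7\epsilon$. If $s>1$, then $s_0>1/2$ and
$h^2>2s_0+14\epsilon\ge2s$. If $s\le1$, then
$h>\sqrt2\,s\ge s-1+\sqrt{1+s^2}$, the last step by convexity on $[0,1]$. In
both cases $w>2Ls$.

\emph{Range of $\lambda$.} Since $\delta-1=h+1+2\eta$,
\[
\lambda\ge(\delta-1)^2+1\ge h^2+2h+2(1+\eta)^2 .
\]
For $x\in\mc N_2$, average $\|x-x'\|^2\ge4\delta^2$ over $x'\in B_a$. This
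shows that $x$ is at distance at least $\sqrt{4\delta^2-1}\ge1.93\,\delta$
from the centroid of $B_a$. Every point of $C_a$ is within $1+\xi\le\delta/2$
of that centroid. Hence
$\dist(x,C_a)^2\ge(1.43\,\delta)^2>2\delta^2\ge\lambda$.

\emph{The two comparisons.} We have
$h^2+2h=(\delta-2\eta)(\delta-2-2\eta)\ge\delta^2-2\delta-4\delta(\epsilon+\xi)$,
which gives the comparison with \eqref{K3}. By \eqref{eq:prob}, the failure
probability is at most
$3kd\exp\big(-|\mc I|\theta/(12\rho kd\log^2|\mc I|)\big)$. An upper bound on
a probability remains one when raised to the power $1/\log_2(3k)<1$, and this
gives the stated $c$.
\end{proof}

\subsection{Other consequences of the argument}\label{a:remarks}
\paragraph{Arbitrary extra noise.}
Add any set $E$ of points to an instance satisfying Thm.~\ref{thm:main}. Extend
$P$ and $M$ by zero, and put $f_i=\lambda/2$ and $y_i^*=1$ on $E$. Then
\eqref{eq:entry} can fail only in the rows and columns of $E$, and by at most
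$\lambda$. The entries of $Z$ there sum to at most $2|E|$, so
\eqref{eq:growth} loses at most $2\lambda|E|$. Every optimal $Z$ therefore
satisfies
\[
\|Z-P\|_F^2\le\frac{4\lambda|E|}{z-g}.
\]
Earlier Frobenius error bounds for the $k$-means SDP appear in \cite{MVW}.

\paragraph{Keeping the pooled spread.}
In the distribution-free setting with $\mc N_1=\emptyset$ and $\delta>4$, take
$\gamma=0$ in \eqref{eq:identity}. Since $p,q\le1$, the right side is at least
$w:=\delta(\delta-4)$. The block of $M$ on $\mc I$ now has norm $2\sigma^2$.
So recovery holds under \eqref{K2} if $\delta>2+\sqrt{4+2\sigma^2/n}$ and
$\lambda|\mc N_2|<n\delta(\delta-4)$.

\paragraph{The proximity theorem.}
Take any partition with no discarded points. Let $h_{ab}/2$ be the least signed
distance from a point of $C_a\cup C_b$ to the bisector of $c_a$ and $c_b$,
counted positive on the point's own side. The hypothesis of
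\cite[Thm.~3.1]{LLLSW} is
\[
h_{ab}>\Big(\Big(\frac1{|C_a|}+\frac1{|C_b|}\Big)\sum_l\|U_l\|^2\Big)^{1/2}
\qquad\text{for all }a\ne b .
\]
With $\gamma=2$, the right side of \eqref{eq:identity} is at least $h_{ab}^2$.
So \eqref{eq:entry} holds for $z$ slightly larger than $g=2\sum_l\|U_l\|^2$.
Then \eqref{eq:growth} with $y=0$ gives their conclusion, that $P$ is the
unique optimum of the $k$-means SDP.

\section{Technical lemma}
The following two standard inequalities are the only results used without
proof. They are needed only in the stochastic setting.

\begin{lemma}[{\cite[Thm.~1.1]{Tropp}, \cite[Thm.~3.5]{Pinelis}}]
\label{lem:conc}
Let $v_1,\dots,v_m$ be independent random vectors in the unit ball of
$\mb R^d$ with mean zero and covariance $(\theta/d)I$. For $0<t\le1$,
\[
\Pr\Big[\Big\|\sum_iv_iv_i^T\Big\|\ge(1+t)\frac{m\theta}d\Big]
\le d\exp\Big(-\frac{t^2m\theta}{3d}\Big),\qquad
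\Pr\Big[\Big\|\frac1m\sum_iv_i\Big\|\ge t\sqrt{\frac\theta d}\Big]
\le2\exp\Big(-\frac{t^2m\theta}{2d}\Big).
\]
\end{lemma}
The first is the matrix Chernoff bound, combined with
$t-(1+t)\log(1+t)\le-t^2/3$. The second is Hoeffding's inequality in Hilbert
space.

\end{document}
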